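# The Convergence Rate and Error Floor of Online Quantum State Reconstruction under Imperfect Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies online reconstruction of the conditional state of a finite-dimensional quantum system under a known, time-independent measurement, with backaction included. No assumption of perfect detection, irreducibility or observability is made. We prove that the state approaches, exponentially fast in mean, a record-dependent space on which all later outcomes are uninformative and exactly correctable. Consequently, if the support of the initial estimate contains that of the true state, the trace-norm error of the quantum filter is a limiting floor plus an exponentially small term. The floor vanishes for all such initial states exactly when no two states with the same record statistics stay orthogonal forever. For diffusive measurements with all efficiencies below one, this criterion reduces to a linear detectability test. Finally, if commuting observables with simple joint spectrum are monitored diffusively, the filter converges exponentially, uniformly over all Hamiltonian feedback laws with a given amplitude bound. The rates depend on the system.

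## I. Introduction

A feedback controller for a quantum system needs a real-time estimate of the state. Under continuous weak measurement this estimate is computed from a single noisy record, usually from a wrong initial state. Two questions arise: how fast does the error decrease, and how much of it remains?

Cong and Qin [1] compared two online algorithms from this point of view. They reported the order $O(1/\sqrt T)$ for OPG-ADMM, and $O(1/T)$ plus a persistent error for KF-QSE. They start from a stochastic master equation but analyze a deterministic evolution with additive output noise. We address the same questions for the stochastic evolution, where the record also acts back on the state. The models differ, so our results neither use nor contradict their bounds.

For the stochastic model, van Handel [2] proved that observability implies convergence of the quantum filter. The fidelity between the true and estimated states is a submartingale [3], [4], but this gives neither its limit nor a rate. With perfect detection, trajectories approach dark subspaces [5]. Exponential estimates are known in that setting under purification [6], [7] and for irreducible systems with dark subspaces [8]. With imperfect detection and an irreducible mean channel, a necessary and sufficient condition for convergence is given in [9]. The classical counterparts are the rank-one criterion [10], [11] and the detectability theorem [12]. Results with feedback for structured models are given in [13] and surveyed in [14].

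This paper treats every time-independent measurement in finite dimension, including those for which the filter has an error floor. Theorem 1 describes what survives the measurement and proves that the rest is lost exponentially fast. Theorems 2 and 3 deduce the convergence order and the criterion for a zero floor. Theorem 4 is the quantum detectability theorem, and Theorem 5 covers feedback. To our knowledge, these statements were not previously available in this generality.

Three ideas are borrowed: the martingale approach to dark subspaces [5], submultiplicativity of exterior powers [6], [8], and comparison of experiments through optimal payoffs [15], [16]. The main new steps are Lemmas 1 and 4. They produce exactly correctable limits for arbitrary instruments and show that finitely many such limits control all records.

## II. Preparation work

### A. Online quantum state reconstruction problem

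Let $\mathcal H$ be the real space of Hermitian $d\times d$ matrices, and let $X_\pm$ be the positive and negative parts of $X\in\mathcal H$. A *channel* is a completely positive trace-preserving map. For a map $B$ on $\mathcal H$, $\|B\|$ is the norm induced by the trace norm. If $B$ is completely positive, then $\|B\|\le\operatorname{tr}B(I)$.

One sampling period is described by an *instrument*. This is a measurable family of completely positive maps $\Phi_y$, indexed by a $\sigma$-finite outcome space, such that $\mathcal E=\int\Phi_y\,dy$ is a channel. For a record $w=(y_1,\dots,y_T)$, put $\Phi_w=\Phi_{y_T}\cdots\Phi_{y_1}$. Integrals over records are taken at a fixed length. For $X\in\mathcal H$,

$$\int\|\Phi_wX\|_1\,dw\le\|X\|_1, \tag{1}$$

with equality exactly when $\Phi_wX_+$ and $\Phi_wX_-$ are orthogonal for almost every $w$.

Let $\rho$ be the true initial state and $\hat\rho$ its estimate. We assume $\rho\le\kappa\hat\rho$ for some $\kappa\ge1$. The choice $\hat\rho=I/d$ always allows $\kappa=d$. Put $P_w=\operatorname{tr}\Phi_w\rho$ and $\hat P_w=\operatorname{tr}\Phi_w\hat\rho$. The record has density $P_w$, with expectation $\mathbb E_\rho$. The true state, the filter and the error are

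$$\rho_T=\frac{\Phi_w\rho}{P_w},\qquad \hat\rho_T=\frac{\Phi_w\hat\rho}{\hat P_w},\qquad D_T=\|\rho_T-\hat\rho_T\|_1 .$$

Records with $\hat P_w=0$ have probability zero and are ignored.

Set $t_w=P_w/\hat P_w\in[0,\kappa]$ and $Z_w=\Phi_w(\rho-t_w\hat\rho)$. Then $\operatorname{tr}Z_w=0$ and $\|\rho-t_w\hat\rho\|_1\le2\kappa$. If $w$ is continued by a record $v$ of length $l$, then

$$P_wD_T=\|Z_w\|_1,\qquad P_{wv}D_{T+l}=\|\Phi_vZ_w-\operatorname{tr}(\Phi_vZ_w)\hat\rho_{T+l}\|_1. \tag{2}$$

In particular, $\mathbb E_\rho D_{T+l}\le2\,\mathbb E_\rho D_T$.

The letters $C,c$ denote positive constants that depend only on the system. They may change from line to line.

### B. Continuous weak measurement

Consider a Hamiltonian $H$, coupling operators $L_1,\dots,L_m$ and efficiencies $\eta_k\in[0,1]$. Channel $k$ is *monitored* if $\eta_k>0$. Define

$$G=iH+\tfrac12\sum_kL_k^\dagger L_k,\qquad \mathcal M_kX=L_kX+XL_k^\dagger,$$

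$$\mathcal LX=-GX-XG^\dagger+\sum_kL_kXL_k^\dagger .$$

The linear form of the diffusive stochastic master equation is [17]

$$d\Phi_t=\mathcal L\Phi_t\,dt+\sum_k\sqrt{\eta_k}\,\mathcal M_k\Phi_t\,dy_k(t),\qquad\Phi_0=\mathrm{id}. \tag{3}$$

Under the reference measure, whose expectation is written $\mathbb E$, the $y_k$ are independent Brownian motions. We take the sampling period as the unit of time. The solution at time one is then an instrument whose outcome is the path of $y$.

Let $\mathcal N$ be the largest space of traceless matrices that is invariant under $\mathcal L$ and all monitored $\mathcal M_k$. We call (3) *detectable* if every eigenvalue of $\mathcal L|_{\mathcal N}$ has negative real part. This is a linear-algebra test in dimension at most $d^2$.

Let $\mathcal P$ be the spectral projection of $\mathcal L$ for its eigenvalues on the imaginary axis, including zero. The semigroup is bounded, so these eigenvalues are semisimple and $\mathcal P=\lim_i e^{t_i\mathcal L}$ along some sequence $t_i\to\infty$. Thus $\mathcal P$ is a channel, and detectability means $\mathcal P\mathcal N=0$.

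### C. Dark spaces and dark pairs

Let $\mathcal S_1$ be the smallest closed set of maps that is stable under nonnegative scaling and contains almost every $\Phi_y$. We discard the exceptional outcomes. Let $\mathcal S$ be the closed semigroup generated by $\mathcal S_1$ and the nonnegative multiples of the identity.

Call a function $F$ on $\mathcal S$ *homogeneous* if it is continuous and $F(tB)=tF(B)$ for $t\ge0$. The support of a product measure is the product of the supports. Hence, for homogeneous $F$,

$$F(\Phi_w)=0\text{ for a.e. }w\text{ of every length}\quad\Longrightarrow\quad F=0\text{ on }\mathcal S. \tag{4}$$

**Definition 1.** A nonzero subspace $V\subset\mathcal H$ spanned by states is *dark* if, for every $B\in\mathcal S$, there are a number $p_V(B)\ge0$ and channels $S,R$ such that

$$BX=p_V(B)\,SX,\qquad RSX=X\qquad(X\in V).$$

Thus an outcome reveals nothing about a state in $V$, and its effect can be undone. Channels contract the trace norm, so for $X\in V$,

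$$\|BX\|_1=p_V(B)\|X\|_1,\qquad \operatorname{tr}BX=p_V(B)\operatorname{tr}X. \tag{5}$$

In particular, $\int p_V(\Phi_v)\,dv=1$.

If $p=p_V(B)>0$, then $BV$ is a dark space of the same dimension as $V$. Indeed, let $B'\in\mathcal S$ and write $B'B=p'S'$, $R'S'=\mathrm{id}$ on $V$. On $BV$ we have $B'=(p'/p)S'R$, and $SR'$ undoes $S'R$ there.

**Definition 2.** States $\sigma,\sigma'$ form a *dark pair* if, for almost every record of every length,

$$\operatorname{tr}\Phi_w\sigma=\operatorname{tr}\Phi_w\sigma',\qquad \operatorname{tr}[(\Phi_w\sigma)(\Phi_w\sigma')]=0. \tag{6}$$

## III. Main results

### A. Convergence rate for an arbitrary instrument

**Theorem 1.** For every instrument there is a measurable choice of dark spaces $V_w$ such that

$$\varepsilon(w)=\max_{X\in\mathcal H,\ \|X\|_1\le1}\ \min_{X'\in V_w}\|\Phi_wX-X'\|_1$$

satisfies

$$\int_{|w|=T}\varepsilon(w)\,dw\le Ce^{-cT}. \tag{7}$$

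Moreover, put $p_w(v)=p_{V_w}(\Phi_v)$. Uniformly in $l$,

$$\int_{|w|=T}\int_{|v|=l}\ \min_{R\text{ channel}}\|R\Phi_v\Phi_w-p_w(v)\Phi_w\|\,dv\,dw\le Ce^{-cT}. \tag{8}$$

By (8), up to an exponentially small error, the record after time $T$ reveals nothing new about the initial state. With the same accuracy, the state at time $T$ can be restored from the system and the record at any later time.

**Theorem 2.** For every instrument and all $\rho\le\kappa\hat\rho$, the error $D_T$ converges almost surely to a random variable $D_\infty$, and

$$\mathbb E_\rho|D_T-D_\infty|\le C\kappa e^{-cT}.$$

In particular, $\mathbb E_\rho D_T=\mathrm{Err}+O(\kappa e^{-cT})$, where $\mathrm{Err}=\mathbb E_\rho D_\infty$.

### B. Conditions for a zero error floor

**Theorem 3.** For every instrument the following are equivalent.

- (a) Some estimator $\tilde\rho_T$, computed from the record, satisfies $\mathbb E_\rho\|\rho_T-\tilde\rho_T\|_1\to0$ for every $\rho$.
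- (b) The filter satisfies $\mathbb E_\rho D_T\le C\kappa e^{-cT}$ whenever $\rho\le\kappa\hat\rho$.
- (c) Every dark space is one-dimensional.
- (d) There is no dark pair.

It suffices to test (6) on records of length less than $d^2$. If a dark pair exists, every estimator has worst-case mean trace-norm error at least $1$ at every time.

We call the instrument *stable* when these conditions hold. If any algorithm converges for all initial states, at whatever order, then the filter converges exponentially. The normalized distance of [1] is at most $2dD_T$, so it then decays exponentially as well.

**Theorem 4.** In (3), suppose that $\eta_k<1$ for every $k$. The instrument is stable if and only if the system is detectable. Whether or not it is detectable,

$$0\le\mathbb E_\rho\big[D_T-\|\mathcal P(\rho_T-\hat\rho_T)\|_1\big]\le C\kappa e^{-cT}\qquad(\rho\le\kappa\hat\rho). \tag{9}$$

With inefficient detectors, the floor is therefore entirely accounted for by the undamped modes of the mean evolution.

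### C. Feedback and sliding windows

A *feedback law of amplitude $b$* replaces $H$ in (3) by a progressively measurable Hermitian function $H_t$ of the record, with operator norm at most $b$. The filter uses the applied $H_t$.

**Theorem 5.** Suppose that the monitored operators in (3) include commuting Hermitian matrices $L_1,\dots,L_r$ whose joint eigenspaces are one-dimensional. Their efficiencies may be any numbers in $(0,1]$, and the other channels are arbitrary. For every $b$ there are $C,c>0$ such that

$$\mathbb E_\rho D_T\le C\sqrt\kappa\,e^{-cT}$$

for all $\rho\le\kappa\hat\rho$ and all feedback laws of amplitude $b$.

The algorithms in [1] keep a window of recent data. The corresponding filter is $\hat\rho_T^{(l)}=\Phi_v(I)/\operatorname{tr}\Phi_v(I)$, where $v$ consists of the last $l$ outcomes. We set it to $I/d$ if the denominator vanishes.

**Corollary 1.** Let $\Phi$ be stable. Suppose that the instrument $\Psi$ actually applied at each step, which may be unknown and depend on the past record, satisfies $\int\|(\Psi_y-\Phi_y)\sigma\|_1dy\le\delta$ for all states $\sigma$. Then its conditional state satisfies

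$$\sup_{T\ge l}\mathbb E_\rho\|\rho_T-\hat\rho^{(l)}_T\|_1\le Ce^{-cl}+2l\delta .$$

For small $\delta$, a window of length $O(\log(1/\delta))$ thus keeps the error $O(\delta\log(1/\delta))$ at all later times.

## IV. Proof of the theorems

### A. Proof of Theorem 1

Lemma 1 shows that $\Phi_w$ approaches maps with dark range, without a rate. Lemma 2 turns convergence of exterior products into exponential convergence. Lemma 3 removes the transient part of the system. Lemma 4 supplies the finitely many exterior products to which Lemma 2 is applied.

**Lemma 1.** Let $F\ge0$ be homogeneous and vanish at every $A\in\mathcal S$ whose range $A\mathcal H$ is dark. Then $\int_{|w|=T}F(\Phi_w)\,dw\to0$.

**Proof.** Put $\tau(A)=\operatorname{tr}A(I)/d$ and draw the record from the initial state $I/d$. Then $A_T=\Phi_w/\tau(\Phi_w)$ is a Markov chain in the compact set $\mathcal K=\{A\in\mathcal S:\tau(A)=1\}$. Given $A_T=A$, a continuation $v$ has density $\tau(\Phi_vA)$.

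For a real linear functional $\Omega$ on maps, define the homogeneous function

$$f_\Omega(A)=\max_{R\text{ channel}}\Omega(RA).$$

For any measurable family of channels $R_y$, the map $\int R_y\Phi_y\,dy$ is a channel. Choose $R_y$ optimally among the first $N$ members of a dense sequence of channels, and let $N\to\infty$. This gives

$$\int f_\Omega(\Phi_yA)\,dy\le f_\Omega(A).$$

Hence $f_\Omega(A_T)$ is a bounded supermartingale, and it converges in $L^1$.

Take a dense sequence $\Omega_j$ of unit functionals and write $f_j=f_{\Omega_j}$. Define

$$g(A)=\sum_{j,l\ge1}2^{-j-l}\int_{|v|=l}\big|f_j(\Phi_vA)-\tau(\Phi_vA)f_j(A)\big|\,dv .$$

Since $\int\|\Phi_v\|dv\le d$, the function $g$ is continuous on $\mathcal K$. Furthermore,

$$\mathbb E_{I/d}\,g(A_T)=\sum_{j,l}2^{-j-l}\,\mathbb E_{I/d}|f_j(A_{T+l})-f_j(A_T)|\to0 .$$

Suppose $g(A)=0$. Let $B\in\mathcal S$ and $p=\tau(BA)$. By (4), $f_\Omega(BA)=pf_\Omega(A)$ for every $\Omega$. These are the support functions of the compact convex sets $\{RBA\}$ and $\{pRA\}$, where $R$ runs over channels. The two sets therefore coincide. So there are channels $S,R$ with $BA=pSA$ and $pA=RBA$. If $p>0$, then $RSA=A$. If $p=0$, then $B$ vanishes on $A\mathcal H$. Thus $A\mathcal H$ is dark.

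It follows that $F$ vanishes on the zero set of $g$. By compactness, for every $\delta>0$ there is $C_\delta$ with $F\le\delta+C_\delta g$ on $\mathcal K$. Since $\int F(\Phi_w)dw=\mathbb E_{I/d}F(A_T)$, the lemma follows. ∎

Give $\mathcal H$ the Hilbert–Schmidt inner product, and let $|\cdot|$ be the induced norm on its exterior powers.

**Lemma 2.** For $\xi\in\wedge^k\mathcal H$, put

$$a_T(\xi)=\int_{|w|=T}|(\wedge^k\Phi_w)\xi|^{1/k}\,dw .$$

If $a_T(\xi)\to0$, then $a_T(\xi)$ decays exponentially.

**Proof.** Each $a_T$ is subadditive, scales with exponent $1/k$, and satisfies $a_T(\zeta)\le C|\zeta|^{1/k}$ with $C$ independent of $T$. The family is therefore equicontinuous. Let $a$ be a locally uniform limit along a sequence $T_i\to\infty$. Its zero set is a linear subspace.

For each $l$, dominated convergence gives

$$\int_{|v|=l}a\big((\wedge^k\Phi_v)\xi\big)\,dv=\lim_i a_{T_i+l}(\xi)=0 .$$

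By (4), $a$ vanishes on $U=\operatorname{span}\{(\wedge^kB)\xi:B\in\mathcal S\}$. Hence some $N\ge1$ satisfies $a_N(\zeta)\le\frac12|\zeta|^{1/k}$ for all $\zeta\in U$. Therefore

$$a_{T+N}(\xi)=\int_{|w|=T}a_N\big((\wedge^k\Phi_w)\xi\big)\,dw\le\tfrac12a_T(\xi).\qquad∎$$

Call $W\subset\mathbb C^d$ *invariant* if $\mathcal E$ preserves the matrices supported in $W$. By positivity and (4), every $B\in\mathcal S$ then does so too. Let $\Pi$ project onto the span of all minimal nonzero invariant subspaces. The next fact is standard.

**Lemma 3.** $\operatorname{tr}[(I-\Pi)\mathcal E^T(I)]\le Ce^{-cT}$.

**Proof.** The support of a stationary state is invariant. For an extreme stationary state $\sigma$ it is minimal: a smaller invariant subspace would carry a different stationary state dominated by a multiple of $\sigma$. So every stationary state is supported in the range of $\Pi$.

That range is invariant, so the sequence in the lemma is nonincreasing. Its Cesàro limit is zero, because the Cesàro limit of $\mathcal E^T(I)$ is stationary. A matrix coefficient of the powers of a fixed matrix that tends to zero does so exponentially. ∎

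**Lemma 4.** There are finitely many dark spaces $V_j$ and states $\sigma_j\in V_j$ such that:

- (i) $\sum_j\sigma_j\ge c\Pi$;
- (ii) if $A\in\mathcal S$ has dark range and $p_{V_j}(A)>0$, then $A\mathcal H=AV_j$.

**Proof.** Fix a minimal invariant subspace $W$, with projection $\Pi_W$. Call $(V,\sigma)$ *admissible* if $V$ is dark and $\sigma\in V$ is a state supported in $W$.

The integral of $\operatorname{tr}\Phi_w(\Pi_W)$ equals $\dim W$ at every length. By Lemma 1, some $A\in\mathcal S$ with dark range has $A(\Pi_W)\neq0$. Its range, together with the normalization of $A(\Pi_W)$, is admissible. Call an admissible pair *maximal* if $\dim V$ is largest among the admissible pairs for this $W$.

Let $(V,\sigma)$ be maximal, let $A\in\mathcal S$ have dark range, and suppose $p=p_V(A)>0$. Then $(A\mathcal H,A\sigma/p)$ is admissible. Its space contains $AV$, which has the maximal dimension. Hence $A\mathcal H=AV$, so every maximal pair satisfies (ii).

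For $B\in\mathcal S$ with $B\sigma\ne0$, the pair $(BV,B\sigma/p_V(B))$ is again maximal. The supports of the matrices $B\sigma$ span a nonzero invariant subspace of $W$, which must be $W$. Finitely many of them already span it. Repeating this for finitely many $W$ that span the range of $\Pi$ gives (i). ∎

**Proof of Theorem 1.** Fix $j$, an orthonormal basis $E_1,\dots,E_k$ of $V_j$, and $X\in\mathcal H$. Consider

$$F_{j,X}(A)=|AX\wedge AE_1\wedge\dots\wedge AE_k|^{1/(k+1)}.$$

Suppose $A$ has dark range. If $p_{V_j}(A)=0$, all $AE_i$ vanish. Otherwise $AX\in AV_j$ by Lemma 4. In both cases $F_{j,X}(A)=0$. Lemmas 1 and 2 show that $\int_{|v|=l}F_{j,X}(\Phi_v)\,dv$ decays exponentially in $l$.

Write $p_j(v)=p_{V_j}(\Phi_v)$. By (5), $\Phi_v$ multiplies Hilbert–Schmidt lengths in $V_j$ by at least $p_j(v)/\sqrt d$. Since volume is base times height,

$$F_{j,X}(\Phi_v)^{k+1}\ge c\,p_j(v)^k\operatorname{dist}(\Phi_vX,\Phi_vV_j), \tag{10}$$

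where the distance is in trace norm.

Let $j(v)$ be the first index that maximizes $p_j(v)$. If $X=\Pi X\Pi$ and $\|X\|_1\le1$, Lemma 4(i) gives

$$\operatorname{dist}(\Phi_vX,\Phi_vV_{j(v)})\le\|\Phi_vX\|_1\le\operatorname{tr}\Phi_v(\Pi)\le Cp_{j(v)}(v).$$

Together with (10), this bounds the distance by $C\sum_jF_{j,X}(\Phi_v)$. Let $\varepsilon_0(v)$ be the maximum of the distance over all such $X$. Distance to a subspace is a seminorm, so it suffices to sum over a fixed basis of these matrices. Therefore

$$\int_{|v|=l}\varepsilon_0(v)\,dv\le Ce^{-cl}. \tag{11}$$

Now split $w=uv$ with $|u|=\lfloor T/2\rfloor$, and put $V_w=\Phi_vV_{j(v)}$. If this space is zero, use $V_1$ instead, which does not increase any distance.

A positive matrix $Q$ satisfies

$$\|Q-\Pi Q\Pi\|_1\le2\sqrt{\operatorname{tr}Q\;\operatorname{tr}[(I-\Pi)Q]}.$$

Apply this to $Q=\Phi_u\sigma$ for states $\sigma$. The unit ball of $\mathcal H$ is the convex hull of the states and their negatives, so

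$$\varepsilon(w)\le\|\Phi_u\|\,\varepsilon_0(v)+2\|\Phi_v\|\sqrt{\operatorname{tr}\Phi_u(I)\;\operatorname{tr}[(I-\Pi)\Phi_u(I)]}.$$

Integrating, and using (11), Cauchy–Schwarz and Lemma 3, proves (7).

For (8), choose $R$ from Definition 1 for $V_w$ and $\Phi_v$. Then $R\Phi_v-p_w(v)\,\mathrm{id}$ vanishes on $V_w$. The integrand is thus at most $(\|\Phi_v\|+p_w(v))\varepsilon(w)$, whose integral over $v$ is at most $(d+1)\varepsilon(w)$. ∎

### B. Proof of Theorem 2

By the definition of $\varepsilon(w)$ we can write

$$Z_w=Z'+\Delta,\qquad Z'\in V_w,\qquad\|\Delta\|_1\le2\kappa\,\varepsilon(w). \tag{12}$$

Apply (5) to $Z'$, and use (2) and $\operatorname{tr}Z_w=0$. This gives

$$|P_{wv}D_{T+l}-p_w(v)P_wD_T|\le2\big(\|\Phi_v\Delta\|_1+p_w(v)\|\Delta\|_1\big).$$

By (1), the integral over $v$ is at most $8\kappa\varepsilon(w)$.

Approximating $\Phi_w\rho$ by an element of $V_w$ in the same way gives $\int|P_{wv}-p_w(v)P_w|\,dv\le2\varepsilon(w)$. Since $D_T\le2$,

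$$\mathbb E_\rho|D_{T+l}-D_T|\le12\kappa\int\varepsilon(w)\,dw\le C\kappa e^{-cT}$$

for every $l$. With $l=1$, the increments are almost surely summable, so $D_\infty$ exists. Letting $l\to\infty$ gives the bound. ∎

### C. Proof of Theorem 3 and Corollary 1

*(b) implies (a).* Start the filter from $I/d$.

*(a) implies (d).* The states of a dark pair have the same record law, and their conditional states are at distance $2$. By the triangle inequality, the two mean errors of any estimator sum to at least $2$. This also proves the last assertion of the theorem.

*(d) implies (c).* A dark space of dimension at least two contains a traceless $X$ with $\|X\|_1=2$. By (5), $\operatorname{tr}\Phi_wX=0$ and equality holds in (1). Hence $X_+,X_-$ is a dark pair.

*(c) implies (b).* In (12), $Z'$ is now a multiple of a state. Thus $\|Z'\|_1=|\operatorname{tr}Z'|\le\|\Delta\|_1$, and $\|Z_w\|_1\le4\kappa\varepsilon(w)$. Use (2) and (7).

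For the finite test, let $B$ run over products of $n$ elements of $\mathcal S_1$. Let $\mathcal O_n$ be the span of the matrices $B^*(I)$. Let $\mathcal T_n$ be the span of the matrices $K^\dagger K'$, where $K,K'$ are Kraus operators of the same $B$. This is the confusability space of [18]. At length $n$, condition (6) says that $\sigma-\sigma'\perp\mathcal O_n$ and $\sigma\mathcal T_n\sigma'=0$.

Each of these sequences of spaces arises by iterating a fixed inclusion-preserving operation on the span of $I$. Both increase, because $I=\int\Phi_y^*(I)dy\in\mathcal O_1\subset\mathcal T_1$. Their dimensions are at most $d^2$, so they are constant from $n=d^2-1$ on. ∎

**Proof of Corollary 1.** Condition on the record up to time $T-l$, and call the state at that time $\sigma$. Replacing the remaining steps one at a time gives $\int\|\Psi_v\sigma-\Phi_v\sigma\|_1dv\le l\delta$.

The conditional mean error is the integral of $\|Q-(\operatorname{tr}Q)\hat\rho_T^{(l)}\|_1$ at $Q=\Psi_v\sigma$. This expression is $2$-Lipschitz in $Q$. At $Q=\Phi_v\sigma$, its integral is at most $Ce^{-cl}$ by Theorem 3(b) with $\kappa=d$. ∎

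### D. Proof of Theorem 4

Lemma 5 is an elementary mean-square form of the principle behind Norris's lemma [19]. Lemma 6 uses it to show that, with inefficient detectors, states that stay orthogonal given the record also stay orthogonal without it.

**Lemma 5.** Let $x^{(i)}$ solve the finite-dimensional equations

$$dx^{(i)}=A^{(i)}_t x^{(i)}dt+\sum_{k\ge1}A_kx^{(i)}dW_k,\qquad 0\le t\le1 .$$

Here the $W_k$ are independent Brownian motions, the $A_k$ are fixed, the adapted matrices $A_t^{(i)}$ are uniformly bounded, and the deterministic initial values converge to $x_0$. Let $\mathcal Z$ be the space of linear functionals $\ell$ such that $\sup_{t\le1}\mathbb E|\ell x_t^{(i)}|^2\to0$.

- (i) If $\ell\in\mathcal Z$, then $\ell x_0=0$ and $\ell A_k\in\mathcal Z$ for all $k\ge1$.
- (ii) Consider a single equation with constant drift $A_0$. Then $\ell x_t=0$ almost surely on $[0,1]$ if and only if $\ell$ vanishes on the smallest subspace that contains $x_0$ and is invariant under $A_0,A_1,\dots$. In that case $\ell x_t=0$ for all $t\ge0$.

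**Proof.** Omit the index $i$ and put $m_\ell(t)=\mathbb E|\ell x_t|^2$. Itô's formula gives, for almost every $t$,

$$m_\ell'=2\operatorname{Re}\mathbb E\big[\overline{\ell x_t}\;\ell A_tx_t\big]+\sum_km_{\ell A_k}.$$

The moments of $x_t$ are uniformly bounded, so each $m_\ell$ is Lipschitz uniformly in $i$. If $\ell\in\mathcal Z$, integration and Cauchy–Schwarz give $\int_0^1m_{\ell A_k}\to0$. The Lipschitz bound makes this convergence uniform. This proves (i).

For (ii), use a constant sequence. If $\ell x_t$ vanishes, then its martingale part vanishes by (i), and hence so does its drift. Thus $\ell A_0\in\mathcal Z$ as well, and we can iterate. Conversely, the solution never leaves the stated subspace. ∎

**Lemma 6.** Let all $\eta_k<1$, and let $Q,Q'\ge0$. If $\Phi_tQ$ and $\Phi_tQ'$ are almost surely orthogonal for each $t\le1$, then $e^{t\mathcal L}Q$ and $e^{t\mathcal L}Q'$ are orthogonal for all $t\ge0$.

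**Proof.** By positivity it suffices to take $Q=\psi\psi^\dagger$ and $Q'=\phi\phi^\dagger$. Introduce further independent Brownian motions $\beta_k,\beta_k'$, and set

$$u_k=\sqrt{\eta_k}\,y_k+\sqrt{1-\eta_k}\,\beta_k,\qquad u'_k=\sqrt{\eta_k}\,y_k+\sqrt{1-\eta_k}\,\beta'_k .$$

Let $dK=-GK\,dt+\sum_kL_kK\,du_k$ with $K_0=I$, and define $K'$ in the same way from $u'$. Conditioning Itô's formula on $y$ shows that $\Phi_tX=\mathbb E[K_tXK_t^\dagger\mid y]$, and likewise for $K'$. Hence $N_t=K'_t\phi\psi^\dagger K_t^\dagger$ satisfies

$$\operatorname{tr}[(\Phi_tQ)(\Phi_tQ')]=\mathbb E\big[\,|\operatorname{tr}N_t|^2\mid y\big],$$

$$dN=\Big(-GN-NG^\dagger+\sum_k\eta_kL_kNL_k^\dagger\Big)dt+\sum_k\big(L_kN\,du'_k+NL_k^\dagger\,du_k\big).$$

The coefficients of $d\beta'_k$ and $d\beta_k$ are nonzero multiples of $N\mapsto L_kN$ and $N\mapsto NL_k^\dagger$. By Lemma 5(ii), orthogonality is therefore equivalent to the vanishing of the trace on the smallest space that contains $\phi\psi^\dagger$ and is invariant under

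$$N\mapsto L_kN,\qquad N\mapsto NL_k^\dagger,\qquad N\mapsto GN+NG^\dagger .$$

This condition does not involve the efficiencies. It therefore gives orthogonality also when they are all zero, and then $\Phi_t=e^{t\mathcal L}$. ∎

**Proof of Theorem 4.** Let $X$ belong to a dark space. The function $\mathbb E\|\Phi_tX\|_1$ is nonincreasing, and by (5) it equals $\|X\|_1$ at $t=1$. So $\Phi_tX_+$ and $\Phi_tX_-$ are orthogonal for $t\le1$. Lemma 6 gives $\|e^{t\mathcal L}X\|_1=\|X\|_1$ for all $t$, and thus

$$\|\mathcal PX\|_1=\|X\|_1. \tag{13}$$

Applying (13) to $Z'$ in (12) gives $0\le\|Z_w\|_1-\|\mathcal PZ_w\|_1\le4\kappa\varepsilon(w)$. Integration proves (9).

Suppose the instrument is not stable. Then some dark space contains a traceless $X\ne0$. The martingale $\operatorname{tr}\Phi_tX$ vanishes at $t=1$, hence on $[0,1]$. Lemma 5(ii) gives $X\in\mathcal N$, while (13) gives $\mathcal PX\ne0$. So the system is not detectable.

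Conversely, suppose $\mathcal P\mathcal N\ne0$. This space lies in $\mathcal N$ and is closed under adjoints. Choose a Hermitian $X=\mathcal PX\in\mathcal N$ with $\|X\|_1=2$. Then $\operatorname{tr}\Phi_tX=0$ for all $t$, and

$$\mathbb E\|\Phi_tX\|_1\ge\|e^{t\mathcal L}X\|_1\ge\|\mathcal PX\|_1=2 .$$

Equality holds in (1), so $X_+,X_-$ is a dark pair. ∎

### E. Proof of Theorem 5

We first show that in one period a difference of states is either contracted or seen in the record. This gives the order $O(1/\sqrt T)$ uniformly over feedback laws. Exterior squares then improve that order to an exponential one.

**Step 1.** There is $\theta\in(0,1)$ such that every feedback law of amplitude $b$ and every traceless $X\in\mathcal H$ satisfy

$$\mathbb E\|\Phi_1X\|_1\le(1-\theta)\|X\|_1+\theta^{-1}\mathbb E|\operatorname{tr}\Phi_1X|. \tag{14}$$

Suppose not. Then there are feedback laws and matrices $X_i\to X$ of trace norm one with $\mathbb E\|\Phi_1X_i\|_1\to1$ and $\mathbb E|\operatorname{tr}\Phi_1X_i|\to0$. The first quantity is nonincreasing in time and the second is nondecreasing. Both limits therefore hold uniformly for $t\le1$.

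For $Q,Q'\ge0$ and $s=\operatorname{tr}(Q+Q')$, we have

$$\operatorname{tr}QQ'\le\tfrac12\,s\,(s-\|Q-Q'\|_1). \tag{15}$$

To see this, let $P$ project onto the positive part of $Q-Q'$. Then

$$s-\|Q-Q'\|_1=2\big(\operatorname{tr}Q(I-P)+\operatorname{tr}Q'P\big).$$

Insert $P+(I-P)$ between the factors of $\sqrt Q\sqrt{Q'}$ and apply Cauchy–Schwarz to obtain (15).

Each moment of $\Phi_t$, $t\le1$, is bounded uniformly over the feedback laws. By (15) and Hölder's inequality, both $\operatorname{tr}\Phi_tX_i$ and $\operatorname{tr}[(\Phi_tX_{i,+})(\Phi_tX_{i,-})]$ tend to zero in $L^2$, uniformly in $t\le1$.

Apply Lemma 5(i) to $\Phi_tX_i$ and to $\Phi_tX_{i,+}\otimes\Phi_tX_{i,-}$. For $k\le r$, their noise coefficients are nonzero multiples of $\mathcal M_k$ and of $\mathcal M_k\otimes\mathrm{id}+\mathrm{id}\otimes\mathcal M_k$. Summing exponential series in these coefficients gives

$$\operatorname{tr}(EX)=0,\qquad\operatorname{tr}(X_+EX_-E)=0$$

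for every $E=\exp(\sum_{k\le r}s_kL_k)$ with real $s_k$. The second equation means $X_+EX_-=0$.

The matrices $E$ span the projections $e_ae_a^\dagger$ onto the joint eigenvectors. So for each $a$ we have $(X_+)_{aa}=(X_-)_{aa}$, and one of $X_+e_a$, $X_-e_a$ is zero. Both positive matrices thus have zero diagonal. Hence $X=0$, a contradiction.

**Step 2.** Fix a feedback law, take $\hat\rho=I/d$, and let $\rho$ be any state. Identities (2) remain valid. Write $t_n$ for $t_w$ at length $n$, and put

$$e_n=\mathbb E_\rho D_n,\qquad q_n=\mathbb E_{\hat\rho}|t_{n+1}-t_n| .$$

Under $\hat\rho$, the sequence $t_n$ is a martingale in $[0,d]$. Hence $\sum_nq_n^2\le d^2$.

Given the past record, the continuation of the feedback law again has amplitude $b$. Apply (14) to $Z_w$, and note that $\operatorname{tr}\Phi_yZ_w=\hat P_{wy}(t_{wy}-t_w)$. With (2) this gives

$$e_{n+1}\le(1-\theta)e_n+(1+\theta^{-1})q_n .$$

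Summation yields $\sum_{n<T}e_n\le C\sqrt T$. Since $e_T\le2e_n$ for $n\le T$,

$$e_T\le C/\sqrt T \tag{16}$$

uniformly in $\rho$ and in the feedback law.

**Step 3.** Let $h(B)$ be the square root of the Euclidean operator norm of $\wedge^2B$. Put $\alpha_T=\sup\mathbb E\,h(\Phi_T)$, with the supremum over feedback laws of amplitude $b$. Conditioning on the past gives $\alpha_{T+l}\le\alpha_T\alpha_l$.

Let $\Delta_TX=\Phi_TX-\operatorname{tr}(\Phi_TX)\hat\rho_T$, with the filter started from $I/d$. The map $\Phi_T-\Delta_T$ has rank at most one, so $h(\Phi_T)^2\le C\|\Phi_T\|\|\Delta_T\|$. Applying (16) to a basis of $\mathcal H$ consisting of states gives $\mathbb E\|\Delta_T\|\le C/\sqrt T$. By Cauchy–Schwarz, $\alpha_T\to0$. Submultiplicativity then gives $\alpha_T\le Ce^{-cT}$.

Finally, let $\rho\le\kappa\hat\rho$ be arbitrary. Up to sign, $\hat P_w\Phi_w\rho-P_w\Phi_w\hat\rho$ is the contraction of $\Phi_w\rho\wedge\Phi_w\hat\rho$ with the trace. Therefore

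$$P_wD_T\le C\,h(\Phi_w)^2/\hat P_w,\qquad P_wD_T\le2\kappa\hat P_w .$$

The geometric mean of these bounds is $C\sqrt\kappa\,h(\Phi_w)$. Integration proves the theorem. ∎

## V. Examples

The first three examples use a register of four qubits, the size simulated in [1]. All conclusions are analytic.

**Every qubit is monitored.** Let $L_k=\sigma_z^{(k)}$ with $\eta_k>0$, for $k=1,\dots,4$. Theorem 5 applies. The filter converges exponentially for any known interaction, any known additional Markovian noise and any bounded Hamiltonian feedback.

**One qubit is monitored.** Let the only coupling be $L=\sigma_z^{(1)}$, with $\eta<1$. Suppose that only scalars commute with both $H$ and $L$. If $\mathcal LX=i\omega X$ with $X\neq0$, then

$$0=\operatorname{Re}\operatorname{tr}(X^\dagger\mathcal LX)=-\tfrac12\|[L,X]\|_2^2 ,$$

so $[L,X]=0$ and $[H,X]=-\omega X$. Hence $X^\dagger X$ is scalar, and $H$ is unitarily equivalent to $H-\omega I$. Thus $\omega=0$ and $X$ is scalar. By Theorem 4, the filter for the whole register converges exponentially.

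**Only the collective spin is monitored.** Let $L=J_z$ and $H=J_x$. Four qubits have two orthogonal states of total spin zero, and both operators annihilate them. These states form a dark pair, so no algorithm removes the floor.

**The restriction in Theorem 4 is necessary.** Take one qubit with $H=0$ and $L_k=i\sigma_k$ for $k=x,y,z$, all with efficiency $\eta$. The record is pure noise, and $\mathcal L=-4\,\mathrm{id}$ on traceless matrices. The system is therefore detectable for every $\eta$. The observed noise rotates the state, and the unobserved noise depolarizes it. These actions commute, so

$$D_T=e^{-4(1-\eta)T}D_0 .$$

At $\eta=1$ the error never decreases. The example also shows that the exponent $c$ cannot depend on the dimension alone.

## VI. Conclusion

For a known time-independent measurement in finite dimension, and an initial estimate whose support contains that of the true state, the filter error approaches its floor exponentially fast. Dark pairs are the only obstruction to a zero floor, and they obstruct every algorithm. For diffusive measurements with all efficiencies below one, their existence is decided by linear detectability. Monitoring a complete commuting set of observables gives exponential convergence under all Hamiltonian feedback laws of bounded amplitude.

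The exponents are obtained by compactness and are not explicit. Their dependence on the number of qubits, and an efficient test for dark pairs of a general instrument, remain to be determined.
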